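\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\MH}{{\mathcal H}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title[Exact asymptotics of grid search over the simplex]{Exact asymptotics and undecidable rates of grid search for polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Polynomial optimization over the simplex, Grid search, Equidistribution, Undecidability}
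\subjclass[2020]{90C26, 90C23, 14P10, 11J71, 11U05}

\begin{document}

\begin{abstract}
Grid search approximates the minimum of a polynomial over the standard simplex by its minimum over the points with denominator $r$. The error is known to be $O(1/r^2)$. We determine its asymptotics at this order for every fixed polynomial, with no assumption on the set of minimizers. Up to $o(1)$, the error multiplied by $r^2$ is a quasi-periodic function of $r$, whose frequencies are the coordinates of finitely many global minimizers. The order $1/r^2$ is attained if and only if the polynomial grows at least quadratically away from a finite union of hyperplanes that have integer normals and contain no integer point. For integer coefficients this condition is decidable, and when it fails the error is $O(1/r^{2+\delta})$ for some $\delta>0$. The exponent $2$ is the limit of what can be decided: for each rational $\omega>2$, no algorithm tells whether the error is $o(1/r^\omega)$. For $\omega\le 3$ this holds already for quartics that have a minimizer with denominator $2$.
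\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $\MH_{n,d}$ be the space of real forms of degree $d$ in $n$ variables. For $f\in\MH_{n,d}$, write $\underline f$ and $\overline f$ for the smallest and largest values of $f$ on the standard simplex
\[
\Delta_n:=\{x\in\R^n: x\ge 0,\ x_1+\dots+x_n=1\}.
\]
Computing $\underline f$ is NP-hard already for $d=2$, by the theorem of Motzkin and Straus \cite{MS}. Grid search replaces the simplex by the finite set $\Delta(n,r):=\{x\in\Delta_n: rx\in\Z^n\}$. Our subject is the resulting error
\[
\err_r(f):=f_{\Delta(n,r)}-\underline f,\qquad\text{where }\ f_{\Delta(n,r)}:=\min_{x\in\Delta(n,r)}f(x),
\]
when $f$ is fixed and $r\to\infty$.

\subsection*{Known error bounds}
Bomze and de Klerk (for $d=2$) and de Klerk, Laurent and Parrilo (for all $d$) proved a bound that is uniform in $n$. It makes grid search a polynomial time approximation scheme in fixed degree.

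\begin{theorem}[\cite{BK02,KLP06}]
For $f\in\MH_{n,d}$ and $r\ge1$ one has $\err_r(f)\le C_d(\overline f-\underline f)/r$, where $C_d$ depends only on $d$.
\end{theorem}

De Klerk, Laurent and Sun \cite{KLSa} observed faster convergence in examples, and asked about the true rate for a fixed polynomial. In \cite{KLSb} they gave a partial answer by sampling the grid with the multivariate hypergeometric distribution.

\begin{theorem}[\cite{KLSb}]\label{thmKLS}
If $f\in\MH_{n,d}$ has a global minimizer in $\Delta(n,m)$, then $\err_r(f)=O(1/r^2)$. For $d=2$ one has $\err_r(f)\le m(\overline f-\underline f)/r^2$.
\end{theorem}

With Vera, they later removed the assumption of a rational minimizer.

\begin{theorem}[\cite{KLSV}]\label{thmKLSV}
For every $f\in\MH_{n,d}$ one has $\err_r(f)=O(1/r^2)$.
\end{theorem}

To our knowledge this is the strongest general statement available for a fixed polynomial. It does not say for which $f$ the order $1/r^2$ is correct, how the arithmetic of the minimizers affects the error, or which other rates occur. When there is a single nondegenerate minimizer, Taylor's formula answers these questions. In general, however, the minimizers form a semialgebraic set that may be curved and singular, $f$ may be very flat along curves leaving this set, and the best grid point need not lie within $O(1/r)$ of any minimizer.

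\subsection*{Contribution of this paper}
We prove three results.

First, for every $f$ there are global minimizers $a_1,\dots,a_q$ and a continuous function $\Psi$ on the torus $(\R^n/\Z^n)^q$ such that
\begin{equation}\label{eqmain}
\err_r(f)=\frac{\Psi(ra_1,\dots,ra_q)+o(1)}{r^2}
\end{equation}
(Theorem \ref{thmasym}). The value $\Psi(ra_1,\dots,ra_q)$ is comparable to the squared distance from $\Z^n$ to the $r$-th dilate of a fixed finite union of affine subspaces.

Second, we characterize the polynomials for which Theorem \ref{thmKLSV} is sharp (Theorem \ref{thmsharp}). There is an evident obstruction to faster convergence: $f$ may grow quadratically away from finitely many hyperplanes that the grids keep missing. We show that it is the only one. For integer coefficients, an algorithm decides whether the obstruction is present, and in its absence $\err_r(f)=O(1/r^{2+\delta})$ for some $\delta>0$.

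Third, no decidable criterion exists for any faster rate. For rational $\omega$, the question
\begin{center}
``given $f$ with integer coefficients, is $\err_r(f)=o(1/r^\omega)$?''
\end{center}
is decidable if and only if $\omega\le2$ (Theorem \ref{thmundec} and Corollary \ref{corthreshold}). The undecidable instances satisfy the hypothesis of Theorem \ref{thmKLS} with $m=2$.

As in \cite{KLSa,KLSb}, we find good grid points by averaging over a probability distribution. Ours is carried by a short arc that leaves a minimizer, and becomes equidistributed in a coset of a subtorus after dilation by $r$. Equidistribution of dilated sets goes back to Randol \cite{Ran}; see also Kra, Shah and Sun \cite{KSS}. The closest precedent for our geometric argument is the work of Peterzil and Starchenko \cite{PS18,PS24} on images of definable sets and families in tori and nilmanifolds. The profiles of Section \ref{secprofiles} are relatives of their asymptotic flats, although we do not use their theorems.

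For the undecidability result we model the integers on an elliptic curve of rank one. Reading divisibility from denominators on such a curve is a known device, used for example by Poonen \cite{Poo}. The idea of reading quadratic relations from heights is due to Garcia-Fritz, Pasten and Vidaux \cite{GPV}. We need an encoding that also tolerates an unknown and growing common denominator.

\subsection*{Semialgebraic sets}
We use the following facts from \cite{BCR}. A \emph{Nash} map is one that is analytic and semialgebraic.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula over the ordered field $\R$ is semialgebraic. The truth of a sentence with real algebraic coefficients is decidable.
\item[(S2)] A semialgebraic set is a finite disjoint union of Nash submanifolds, each Nash diffeomorphic to an open cube, and hence to some $\R^e$ with $e\ge0$ \cite[Proposition 2.9.10]{BCR}.
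\item[(S3)] If $z$ is in the closure of a semialgebraic set $S$, there is a Nash curve $\gamma$ on $(-1,1)$ with $\gamma(0)=z$ and $\gamma(s)\in S$ for $s>0$ \cite[Proposition 8.1.13]{BCR}.
\end{itemize}
The constructions can be carried out over the field of real algebraic numbers. Thus, if the data are defined over this field, the pieces in (S2) can be chosen so as well, and the curve in (S3) can be chosen with algebraic Taylor coefficients at $0$. A nonempty semialgebraic set defined over this field contains an algebraic point.

\subsection*{Rational subspaces and oscillatory integrals}
A linear subspace of $\R^n$ is \emph{rational} if it is spanned by rational vectors. We write $W^{\Q}$ for the smallest rational subspace containing a subspace $W$. An integer vector is orthogonal to $W^\Q$ if and only if it is orthogonal to $W$. If $V$ is rational, then
\begin{equation}\label{eqdual}
V+\Z^n=\{z\in\R^n: k^Tz\in\Z\ \text{ for all }k\in V^\perp\cap\Z^n\},
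\end{equation}
and in particular this set is closed. We also need van der Corput's lemma in the following form.

\begin{lemma}[{\cite[Proposition 2.1]{SW}}]\label{lemvdc}
For every real polynomial $P(\sigma)=\sum_{i=1}^m b_i\sigma^i\ne 0$ and every interval $I\subseteq[0,1]$, one has
$\big|\int_I e^{2\pi\mathrm{i}P(\sigma)}d\sigma\big|\le C_m(\max_i|b_i|)^{-1/m}$.
\end{lemma}

\subsection*{Notation}
Throughout, we set
\[
g:=f-\underline f,\qquad E(r):=r^2\err_r(f).
\]
We write $[q]:=\{1,\dots,q\}$, $|z|$ for the Euclidean norm, and $\|z\|$ for the Euclidean distance from $z$ to the nearest integer point. Coefficients are real unless stated otherwise, and implied constants may depend on $f$. A polynomial of degree at most $d$ is identified with the form in $\MH_{n,d}$ obtained by multiplying its terms by powers of $x_1+\dots+x_n$. This preserves both the values on $\Delta_n$ and the integrality of the coefficients.

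\subsection*{Structure}
Section \ref{secprofiles} describes $f$ near its minimizers, without reference to the grid. Section \ref{secasym} proves the asymptotic formula, Section \ref{secsharp} the criterion for the rate $1/r^2$, and Section \ref{secundec} the undecidability of faster rates. The construction with elliptic curves is in the Appendix.

\section{A polynomial near its minimizers}\label{secprofiles}

An optimal grid point $x$ satisfies $g(x)=O(t^2)$ with $t=1/r$. The following notion records how such points can approach a minimizer, to precision $o(t)$.

\begin{definition}
Consider a tuple $p=(a,v_1,\dots,v_h,w,c)$, where $0\le h\le n$, $a\in\Delta_n$, the vectors $v_i\in\R^n$ are orthonormal, $w\in\R^n$ and $c\ge0$. Let $0<\epsilon<1$. A pair $(x,t)$ with $x\in\Delta_n$ and $t>0$ is an \emph{$\epsilon$-witness} for $p$ if there are reals $\tau_1,\dots,\tau_h$ such that, with $\tau_0:=1/t$ and $\tau_{h+1}:=1$,
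\[
\Big|\frac{g(x)}{t^2}-c\Big|<\epsilon,\qquad
\Big|\frac{x-a}{t}-\sum_{i=1}^h\tau_iv_i-w\Big|<\epsilon,\qquad
\tau_{i+1}<\epsilon\tau_i\quad(0\le i\le h).
\]
We call $p$ a \emph{profile} if it has an $\epsilon$-witness for every $\epsilon$. We denote its entries by $a(p)$, $v_i(p)$, $w(p)$, $c(p)$, and set $W(p):=\spn(v_1,\dots,v_h)$. A sequence $(x_N,t_N)$ \emph{has profile $p$} if, for each $\epsilon$, all but finitely many of its terms are $\epsilon$-witnesses for $p$.
\end{definition}

An $\epsilon$-witness satisfies $t<\epsilon$ and $|x-a|\le\epsilon(h+|w|+1)$. Hence $a(p)$ is a global minimizer for every profile $p$. If $(x_N,t_N)$ has profile $p$ and $y_N:=(x_N-a)/t_N$, then for every $\ell\in\R^n$
\begin{equation}\label{eqstar}
\ell^Ty_N\to\ell^Tw\ \ \text{ if }\ell\perp W(p),\qquad |\ell^Ty_N|\to\infty\ \ \text{ otherwise}.
\end{equation}
Indeed, in the second case the first index $i$ with $\ell^Tv_i\ne0$ gives the dominant term.

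There may be a continuum of affine spaces $a(p)+W(p)$. The main result of this section says that each of them can be enlarged to one from a finite list, without changing $c$.

\begin{theorem}\label{thmfinite}
Let $f\in\MH_{n,d}$. There are a partition $S_1,\dots,S_q$ of the set of profiles, global minimizers $a_1,\dots,a_q$ and linear subspaces $U_1,\dots,U_q$ such that the following holds for every $j\in[q]$.
\begin{itemize}
\item[(i)] If $p\in S_j$, then $a(p)-a_j\in U_j$ and $W(p)\subseteq U_j$.
\item[(ii)] If $p\in S_j$, there is a profile $p'$ with
\[
a(p')=a(p),\qquad c(p')=c(p),\qquad W(p')=U_j,\qquad w(p')-w(p)\in U_j.
\]
\item[(iii)] There is a profile $p_j$ with $a(p_j)=a_j$ and $W(p_j)=U_j$. If $f$ has integer coefficients, all entries of $p_j$ can be taken algebraic.
\end{itemize}
\end{theorem}

The proof uses the following standard decomposition of a sequence into scales.

\begin{lemma}\label{lemextract}
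Let $x_N\in\Delta_n$ and $t_N>0$ satisfy $t_N\to0$ and $g(x_N)/t_N^2\to c$. Then a subsequence of $(x_N,t_N)$ has a profile $p$ with $c(p)=c$.
\end{lemma}

\begin{proof}
We pass to subsequences freely. Let $x_N\to a$, so that $y_N:=(x_N-a)/t_N$ is $o(1/t_N)$. If $y_N$ has a bounded subsequence, take $h=0$ and let $w$ be a limit point. Otherwise, let $y_N/|y_N|\to v_1$ and set $\tau_1:=v_1^Ty_N$. Then $\tau_1\to\infty$ and $\tau_1=o(1/t_N)$. The remainder $y_N-\tau_1v_1$ is orthogonal to $v_1$ and is $o(\tau_1)$. Repeat the argument with the remainder in place of $y_N$. After at most $n$ steps the remainder is bounded, and we take $w$ to be its limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfinite}]
For each $h$, the profiles with $h$ vectors $v_i$ form a semialgebraic set by (S1). For $h=0$ this set contains $(a,0,0)$ for every minimizer $a$. Apply (S2) to these sets and let $S_1,\dots,S_q$ be all the nonempty pieces. Choose $p_j^0\in S_j$ and put
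\[
a_j:=a(p_j^0),\qquad U_j:=\spn\{a(p)-a_j,\ v_1(p),\dots,v_h(p)\ :\ p\in S_j\}.
\]
Then (i) holds.

For (ii), fix $p=(a,v_1,\dots,v_h,w,c)\in S_j$. Finitely many points of $S_j$ already supply a spanning set of $U_j$. As $S_j$ is analytically diffeomorphic to some $\R^e$, polynomial interpolation gives an analytic curve $p(\cdot):\R\to S_j$ that has $p(0)=p$ and passes through these points and through $p_j^0$. Set
\[
v_0(\sigma):=a(p(\sigma))-a,\qquad v_i(\sigma):=v_i(p(\sigma))\quad(i\in[h]).
\]
The vectors $v_i(\sigma)$ with $0\le i\le h$ and $\sigma\in\R$ span $U_j$.

Let $(x_N,t_N)$ be a $2^{-N}$-witness for $p(1/N)$, with scales $\tau_{0,N}=1/t_N,\tau_{1,N},\dots,\tau_{h,N}$. Then $x_N\to a$, $t_N\to0$, $g(x_N)/t_N^2\to c$, and
\begin{equation}\label{eqslow}
y_N:=\frac{x_N-a}{t_N}=\sum_{i=0}^h\tau_{i,N}\,v_i(1/N)+w+o(1).
\end{equation}
If $\ell\perp U_j$, then $\ell^Ty_N\to\ell^Tw$. Otherwise, let $i$ be the least index for which the analytic function $\ell^Tv_i(\cdot)$ is not identically zero. There is a $B$ such that $|\ell^Tv_i(1/N)|\ge N^{-B}$ for large $N$. All later terms in (\ref{eqslow}) are $O(2^{-N}\tau_{i,N})$, and $\tau_{i,N}\ge2^N$. Therefore $|\ell^Ty_N|\to\infty$. By Lemma \ref{lemextract}, a subsequence of $(x_N,t_N)$ has a profile $p'$, and comparison with (\ref{eqstar}) shows that $p'$ satisfies (ii).

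The first assertion of (iii) is (ii) applied to $p_j^0$. If $f$ has integer coefficients, then $\underline f$ is algebraic, so we can take $S_j$ to be defined over the real algebraic numbers and $p_j^0$ to be algebraic. The conditions $a(p)=a_j$ and $W(p)=U_j$ then define a nonempty semialgebraic set of profiles over that field. It contains an algebraic point.
\end{proof}

As a first consequence, $f$ grows at least quadratically away from the spaces $a_j+U_j$.

\begin{corollary}\label{corgrowth}
There is a $\kappa>0$ such that $g(x)\ge\kappa\min_{j\in[q]}\dist(x,a_j+U_j)^2$ for all $x\in\Delta_n$.
\end{corollary}

\begin{proof}
If not, there are points $x_N\in\Delta_n$ with $\delta_N:=\min_j\dist(x_N,a_j+U_j)>N^2\sqrt{g(x_N)}$. Put $t_N:=\delta_N/N$. Then $t_N\to0$ and $g(x_N)/t_N^2\to0$. A subsequence has a profile, say in $S_j$. By Theorem \ref{thmfinite}(i), $\dist(x_N,a_j+U_j)=O(t_N)$ along this subsequence. This contradicts $\delta_N=Nt_N$.
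\end{proof}

Finally, every profile is realized along an arc.

\begin{lemma}\label{lemarc}
Let $p=(a,v_1,\dots,v_h,w,c)$ be a profile. There are an integer $m\ge1$ and a convergent series $\gamma(s)=a+\sum_{i\ge1}\gamma_is^i$, with values in $\Delta_n$ for small $s\ge0$, such that
\begin{equation}\label{eqarc}
\spn(\gamma_1,\dots,\gamma_{m-1})=W(p),\qquad \gamma_m-w\in W(p),\qquad g(\gamma(s))=cs^{2m}+O(s^{2m+1}).
\end{equation}
If $f$ has integer coefficients and $p$ is algebraic, the $\gamma_i$ can be taken algebraic.
\end{lemma}

\begin{proof}
The triples $(x,t,\epsilon)$ for which $(x,t)$ is an $\epsilon$-witness for $p$ form a semialgebraic set with $(a,0,0)$ in its closure. Let $(\gamma(s),t(s),\epsilon(s))$ be a curve given by (S3), and let $m$ be the order of $t(s)$ at $0$. Taking $t(s)^{1/m}$ as a new analytic parameter, we may assume $t(s)=s^m$. Algebraic Taylor coefficients remain algebraic under this change.

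The last relation in (\ref{eqarc}) holds because $g(\gamma(s))/s^{2m}\to c$. Next, $\ell^T(\gamma(s)-a)/s^m$ stays bounded as $s\downarrow 0$ exactly when $\ell\perp\gamma_1,\dots,\gamma_{m-1}$, and then it tends to $\ell^T\gamma_m$. Comparing with (\ref{eqstar}) gives the other two relations.
\end{proof}

\section{Asymptotics of the grid error}\label{secasym}

We keep the objects from Theorem \ref{thmfinite} and define
\[
V_j:=U_j^{\Q},\qquad D(r):=\min_{j\in[q]}\dist(ra_j+V_j,\ \Z^n).
\]

\begin{theorem}\label{thmasym}
Let $f\in\MH_{n,d}$.
\begin{itemize}
\item[(i)] There is a continuous function $\Psi$ on $(\R^n/\Z^n)^q$ such that
\[
r^2\err_r(f)=\Psi(ra_1,\dots,ra_q)+o(1).
\]
\item[(ii)] There are constants $\kappa,C>0$ such that
\[
\kappa D(r)^2\le r^2\err_r(f)\le CD(r)^2+o(1).
\]
If $f$ has integer coefficients, the last term is $O(r^{-\delta})$ for some $\delta>0$.
\end{itemize}
\end{theorem}

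We need two lemmas. The first says that a profile can be moved freely, modulo $\Z^n$, in all directions of $W(p)^\Q$.

\begin{lemma}\label{lemequi}
Let $p=(a,v_1,\dots,v_h,w,c)$ be a profile and $V:=W(p)^\Q$. There are positive numbers $\eta_r\to0$ such that, for all large $r$ and all $z\in ra+w+V$, some $x\in\Delta_n$ satisfies
\[
\|rx-z\|\le\eta_r,\qquad r^2g(x)\le c+\eta_r.
\]
The same holds with $w$ and $c$ both replaced by $0$. If $f$ has integer coefficients and $p$ is algebraic, one can take $\eta_r=O(r^{-\delta})$ for some $\delta>0$ in both statements.
\end{lemma}

\begin{proof}
Take $\gamma$ and $m$ from Lemma \ref{lemarc}. The arc $\gamma(s^2)$ and the integer $2m-1$ satisfy (\ref{eqarc}) with $w=0$ and $c=0$. As we only use (\ref{eqarc}), it suffices to prove the first statement.

Let $0<\eta\le1/2$, let $\sigma$ be uniformly distributed in $[1-\eta,1]$, and put $x:=\gamma(\sigma r^{-1/m})$. For large $r$ we have $x\in\Delta_n$ and
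\[
rx=ra+\gamma_m+\Gamma(\sigma)+O(\eta+r^{-1/m}),\qquad r^2g(x)=c+O(\eta+r^{-1/m}),
\]
where
\[
\Gamma(\sigma):=\sum_{i=1}^{m-1}r^{1-i/m}\sigma^i\gamma_i\in V.
\]
Since $\gamma_m-w\in V$, it is enough to find, for each $v\in V$, a value of $\sigma$ with $\|\Gamma(\sigma)-v\|\le\eta$.

Fix a smooth even probability density $\psi$ on $\R^n$ supported in $\{|z|\le1/2\}$, and let $\phi_0:=\psi*\psi$. Its Fourier transform $\widehat\phi_0$ is nonnegative and rapidly decreasing, with $\widehat\phi_0(0)=1$. The function
\[
\phi(z):=\sum_{\alpha\in\Z^n}\eta^{-n}\phi_0\Big(\frac{z+\alpha}{\eta}\Big)=\sum_{k\in\Z^n}\widehat\phi_0(\eta k)e^{2\pi\mathrm{i}k^Tz}
\]
vanishes when $\|z\|>\eta$. At $z=\Gamma(\sigma)-v\in V$, the terms with $k\perp V$ are nonnegative and add up to at least $1$. Hence
\[
\mathbb E\,\phi(\Gamma(\sigma)-v)\ge1-\Theta,\qquad
\Theta:=\sum_{k\in\Z^n\setminus V^\perp}\widehat\phi_0(\eta k)\,\big|\mathbb E\,e^{2\pi\mathrm{i}k^T\Gamma(\sigma)}\big|.
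\]
The sum $\Theta$ does not depend on $v$, and it remains to make it smaller than $1$.

For $k\in\Z^n\setminus V^\perp$, the number $\mu(k):=\max_{i<m}|k^T\gamma_i|$ is positive. Lemma \ref{lemvdc} gives
\[
\big|\mathbb E\,e^{2\pi\mathrm{i}k^T\Gamma(\sigma)}\big|\le C_m\,\eta^{-1}\big(r^{1/m}\mu(k)\big)^{-1/m}.
\]
For fixed $\eta$, dominated convergence shows that $\Theta\to0$ as $r\to\infty$. Letting $\eta$ tend to $0$ slowly enough proves the statement.

Suppose the $\gamma_i$ are algebraic. For $i<m$, the numbers $k^T\gamma_i$ lie in a fixed number field, have bounded denominators, and have conjugates of size $O(|k|)$. Taking norms gives Liouville's inequality $\mu(k)^{-1}=O(|k|^B)$ for some $B\ge0$. Using $\widehat\phi_0(\eta k)=O((\eta|k|)^{-n-B-1})$, we get $\Theta=O(\eta^{-n-B-2}r^{-1/m^2})$. So we may take $\eta=r^{-\delta}$ for a small $\delta>0$.
\end{proof}

The second lemma rounds to the grid. A Lipschitz estimate would be far too weak for this purpose, and the gradient of $f$ need not vanish at a minimizer on the boundary. The first assertion is Theorem \ref{thmKLSV}, whose short proof we recall.

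\begin{lemma}\label{lemround}
Let $L$ bound the operator norm of the Hessian of $f$ on $\Delta_n$. Then $E(r)\le Ln/2$ for all $r$. Moreover, let $0<\eta\le 1/(2\sqrt n)$ and $\eta\le\lambda\le1/2$. If $x\in\Delta_n$ and $\|rx\|\le\eta$, then
\[
E(r)\le\frac{r^2g(x)}{1-\lambda}+\frac{L\eta^2}{2\lambda}.
\]
\end{lemma}

\begin{proof}
Let $a$ be a minimizer. Round each noninteger coordinate of $ra$ up or down so that the sum remains $r$. This gives a point of $\Delta(n,r)$ within distance $\sqrt n/r$ of $a$, in the smallest face containing $a$. The derivative of $f$ at $a$ along that face is zero, so $E(r)\le Ln/2$.

Now let $\alpha\in\Z^n$ satisfy $|rx-\alpha|\le\eta$. By integrality, $\alpha\ge0$ and $\sum_i\alpha_i=r$. Thus $y:=\alpha/r\in\Delta(n,r)$. The point $z:=y+(x-y)/\lambda$ lies in $\Delta_n$: its coordinates add up to $1$, we have $z_i=x_i/\lambda\ge0$ if $\alpha_i=0$, and $z_i\ge(1-\eta/\lambda)/r\ge0$ if $\alpha_i\ge1$. Since $x=(1-\lambda)y+\lambda z$ and $g-\frac L2|\cdot|^2$ is concave on $\Delta_n$,
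\[
g(x)\ge(1-\lambda)g(y)+\lambda g(z)-\tfrac L2\lambda(1-\lambda)|z-y|^2.
\]
The claim follows from $g(z)\ge0$ and $|z-y|\le\eta/(\lambda r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmasym}]
(i) Put $\theta(r):=(ra_1,\dots,ra_q)\in(\R^n/\Z^n)^q$, and let $G$ be the closure of the group generated by $\theta(1)$. By Dirichlet's theorem, every point of $G$ is a limit of points $\theta(r_N)$ with $r_N\to\infty$. For $\theta=(\theta_1,\dots,\theta_q)\in G$, define
\begin{equation}\label{eqPsi}
\Psi(\theta):=\inf\{c(p)\ :\ j\in[q],\ p\in S_j,\ \theta_j+w(p)\in V_j+\Z^n\}.
\end{equation}
We claim that
\begin{equation}\label{eqclaim}
r_N\to\infty\ \text{ and }\ \theta(r_N)\to\theta\qquad\Longrightarrow\qquad E(r_N)\to\Psi(\theta).
\end{equation}

Let $c:=\liminf E(r_N)$, which is finite by Lemma \ref{lemround}, and let $x_N$ minimize $f$ over $\Delta(n,r_N)$. By Lemma \ref{lemextract}, a subsequence of $(x_N,1/r_N)$ has a profile $p$ with $c(p)=c$, say $p\in S_j$. By Theorem \ref{thmfinite}(i), the distance from the integer point $r_Nx_N$ to $r_Na_j+w(p)+V_j$ tends to $0$ along this subsequence. As $V_j+\Z^n$ is closed, it contains $\theta_j+w(p)$. Hence $\Psi(\theta)\le\liminf E(r_N)$.

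Conversely, let $j$ and $p$ be as in (\ref{eqPsi}), and take $p'$ from Theorem \ref{thmfinite}(ii). Then $W(p')^\Q=V_j$, and the distance from
\[
r_Na(p')+w(p')+V_j=r_Na_j+w(p)+V_j
\]
to $\Z^n$ tends to $0$. Lemma \ref{lemequi}, applied to $p'$, gives $x'_N\in\Delta_n$ with $\|r_Nx'_N\|\to0$ and $r_N^2g(x'_N)\le c(p)+o(1)$. Lemma \ref{lemround} with $\lambda=\eta\to0$ yields $\limsup E(r_N)\le c(p)$. This proves (\ref{eqclaim}).

To see that $\Psi$ is continuous, let $\theta^{(N)}\to\theta$ in $G$. By (\ref{eqclaim}), there are $r_N\ge N$ such that $\theta(r_N)$ is within $1/N$ of $\theta^{(N)}$ and $|E(r_N)-\Psi(\theta^{(N)})|\le 1/N$. Applying (\ref{eqclaim}) again gives $\Psi(\theta^{(N)})\to\Psi(\theta)$. It follows that $E(r)-\Psi(\theta(r))$ tends to $0$ along every subsequence on which $\theta(r)$ converges. As $G$ is compact, it tends to $0$. Finally, extend $\Psi$ continuously from $G$ to the torus.

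(ii) The lower bound is Corollary \ref{corgrowth} at an optimal grid point. For the upper bound, choose $j$ and $z\in ra_j+V_j$ with $\|z\|=D(r)$. Apply the second statement of Lemma \ref{lemequi} to the profile $p_j$ from Theorem \ref{thmfinite}(iii), using one sequence $\eta_r$ for all $j$. We get $x\in\Delta_n$ with
\[
\|rx\|\le\eta:=D(r)+\eta_r,\qquad r^2g(x)\le\eta_r.
\]
If $\eta\le1/(2\sqrt n)$, Lemma \ref{lemround} with $\lambda=1/2$ gives $E(r)\le2\eta_r+L\eta^2$. Otherwise $E(r)\le Ln/2\le2Ln^2\eta^2$. In both cases $E(r)\le4Ln^2D(r)^2+O(\eta_r)$. For integer coefficients the $p_j$ are algebraic, so $\eta_r=O(r^{-\delta})$.
\end{proof}

In standard quadratic optimization the formula is eventually exact.

\begin{corollary}\label{corquad}
Let $f\in\MH_{n,2}$ have integer coefficients. There is a periodic sequence $(c_r)$ of rational numbers such that $\err_r(f)=c_r/r^2$ for all large $r$.
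\end{corollary}

\begin{proof}
By Vavasis \cite{Vav}, $\underline f$ is rational, say with denominator $M$. Thus $E(r)\in\frac1M\Z$, and by (\ref{eqclaim}) also $\Psi(G)\subseteq\frac1M\Z$. Hence $E(r)=\Psi(\theta(r))$ for large $r$, and $\Psi$ is constant on each connected component of $G$. The components form a finite group, in which the class of $\theta(r)$ is periodic.
\end{proof}

\begin{example}
The cubic $f=2x_1^3-x_1$ (with $n\ge2$) is given in \cite{KLSb} as an example without rational minimizers. With $b=1/\sqrt6$ one has $g=2(x_1-b)^2(x_1+2b)$, so
\[
r^2\err_r(f)=\sqrt6\,\|r/\sqrt6\|^2+O(1/r).
\]
Periodicity therefore fails already in degree $3$.
\end{example}

\section{When the rate $1/r^2$ is attained}\label{secsharp}

We now characterize the polynomials for which the leading term in (\ref{eqmain}) does not vanish identically.

\begin{theorem}\label{thmsharp}
For $f\in\MH_{n,d}$, the following are equivalent.
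\begin{itemize}
\item[(a)] $\limsup_{r\to\infty}r^2\err_r(f)>0$.
\item[(b)] For some $\kappa>0$, one has $\err_r(f)\ge\kappa/r^2$ along an infinite sequence of integers $r$ with bounded gaps.
\item[(c)] There are $\kappa>0$ and finitely many pairs $(k_j,b_j)$, with $k_j\in\Z^n\setminus\{0\}$ and $b_j\in\R\setminus\Z$, such that
\begin{equation}\label{eqhyper}
f(x)-\underline f\ge\kappa\min_j\,(k_j^Tx-b_j)^2\qquad\text{for all }x\in\Delta_n.
\end{equation}
\end{itemize}
For $f$ with integer coefficients, there is an algorithm that decides whether these conditions hold. If they fail, then $\err_r(f)=O(1/r^{2+\delta})$ for some $\delta>0$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a).

Assume (c), and let $\beta:=\min_j\|b_j\|>0$. The integers $r\ge1$ with $\|(r-1)b_j\|\le\beta/2$ for all $j$ form an infinite sequence with bounded gaps, because rotations of a torus are uniformly recurrent. For such $r$ and $x\in\Delta(n,r)$, the number $rk_j^Tx$ is an integer, so
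\[
|k_j^Tx-b_j|\ge\|rb_j\|/r\ge\beta/(2r).
\]
This gives (b).

To show that (a) implies (c), we distinguish two cases.

\emph{Case 1: some $a_j+V_j$ contains an integer point $z$.} Then $rz\in ra_j+V_j$, so $D(r)=0$ for all $r$. By Theorem \ref{thmasym}(ii), condition (a) fails. For integer coefficients we get $\err_r(f)=O(r^{-2-\delta})$.

\emph{Case 2: no $a_j+V_j$ contains an integer point.} By (\ref{eqdual}), for each $j$ there is a vector $k_j\in V_j^\perp\cap\Z^n$ with $b_j:=k_j^Ta_j\notin\Z$. Since $|k_j^Tx-b_j|\le|k_j|\dist(x,a_j+U_j)$, Corollary \ref{corgrowth} gives (c).

For the algorithm, run two enumerations in parallel. The first goes through all finite lists of nonzero integer vectors $k_j$ and integers $N_j$. For each list it decides by (S1) whether (\ref{eqhyper}) holds for some $\kappa>0$ and some $b_j\in(N_j,N_j+1)$. It succeeds if and only if (c) holds.

The second goes through all tuples $p$ of real algebraic numbers, and tests whether $p$ is a profile with $a(p)\in W(p)^\Q+\Z^n$. Being a profile is decidable by (S1). For the other condition, expand the $v_i(p)$ in a rational basis of a number field, compute a basis of the lattice $W(p)^\perp\cap\Z^n$, and use (\ref{eqdual}). If such a $p$ exists, the second statement of Lemma \ref{lemequi} and Lemma \ref{lemround} give $E(r)\to0$. In Case 1 it does exist, by Theorem \ref{thmfinite}(iii). So exactly one of the enumerations succeeds.
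\end{proof}

Neither the rationality of the minimizers nor the Hessian at them determines the answer.

\begin{example}
Let $n=3$ and $f=(4x_1^2+4x_2^2-3)^2$. As $3$ is not a sum of two rational squares, there is no rational minimizer, and $\err_r(f)>0$ for all $r$. The minimizers contain a circular arc. The only hyperplane meeting this arc in infinitely many points is $x_1+x_2+x_3=1$, which contains integer points. So (c) fails and $\err_r(f)=O(r^{-2-\delta})$.
\end{example}

\begin{example}
Let $n=3$, $s=3x_1-1$ and $t=3x_2-1$, and consider
\[
f_4=(t-s^2)^2+s^4,\qquad f_6=(t-s^2)^2+s^6.
\]
Both have the barycentre as their only minimizer, with the same Hessian there. Since $2f_4\ge t^2=9(x_2-1/3)^2$, the rate $1/r^2$ is attained for $f_4$. Along the parabola $t=s^2$ we have $f_6=s^6$, whereas a nonzero affine function of $(s,t)$ vanishes along it to order at most $2$. So (c) fails for $f_6$, and $\err_r(f_6)=O(r^{-2-\delta})$.
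\end{example}

\section{Rates faster than $1/r^2$}\label{secundec}

By a \emph{Diophantine equation} we mean a polynomial equation with integer coefficients, and \emph{solvable} means solvable in integers.

\begin{theorem}\label{thmundec}
Let $\omega>2$ be rational and $d:=2\lceil\omega\rceil-2$. There is an algorithm that turns a Diophantine equation $\mathcal D$ into a form $f\in\MH_{n,d}$ (for some $n$), with integer coefficients and a global minimizer in $\Delta(n,2)$, such that:
\begin{itemize}
\item[(i)] if $\mathcal D$ is solvable, then $\err_r(f)=O(1/r^{\omega+\delta})$ for some $\delta>0$;
\item[(ii)] if not, then $\err_r(f)\ge\kappa/r^\omega$ for some $\kappa>0$ and all large odd $r$.
\end{itemize}
\end{theorem}

Solvability of Diophantine equations is undecidable \cite{Mat}. Together with Theorems \ref{thmKLSV} and \ref{thmsharp}, this gives the following threshold.

\begin{corollary}\label{corthreshold}
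Fix $\omega\in\Q$. For forms $f$ with integer coefficients, the property $\err_r(f)=o(1/r^\omega)$ is decidable if and only if $\omega\le2$. For $2<\omega\le3$ it is undecidable already for quartics.
\end{corollary}

The main difficulty is that $f$ does not depend on $r$, so it has no direct way to refer to the mesh size $1/r$. We can force a coordinate of a good grid point to equal $u/r$ with $u$ a fairly small positive integer, but our construction cannot force $u=1$. We therefore need equations whose solutions with a small denominator $u$ are as informative as their integer solutions. They are provided by the next result, which is proved in Appendix \ref{appell}.

\begin{proposition}\label{propdioph}
There is an algorithm that turns a Diophantine equation $\mathcal D$ into a finite system $\Sigma$ of equations of degree at most $2$, with integer coefficients and unknowns $z_1,\dots,z_N$, such that:
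\begin{itemize}
\item[(i)] if $\mathcal D$ is solvable, there is a $\delta_0>0$ such that, for every large $X$, the system $\Sigma$ has an integer solution with $\max_i|z_i|\le X$ and $z_1\ge X^{\delta_0}$;
\item[(ii)] if not, there is a constant $C$ such that $z_1\le Cu$ for every integer $u\ge1$ and every solution $z\in\frac1u\Z^N$ of $\Sigma$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thmundec}]
Put $\nu:=\lceil\omega\rceil-1\ge2$ and $b:=2-\omega/\nu$. Since $\nu<\omega\le3\nu/2$, we have $1/2\le b<1$. Choose an integer $J$ such that, with $\eta:=1/(2J)$, the number $j_0:=(1-b)/\eta$ is an integer and $j_0\ge4$. Then $j_0\le J$ and $b+3\eta<1$.

Take $\Sigma$ from Proposition \ref{propdioph} and homogenize it by $z_i=y_i/y_0$. This gives equations $y^TBy=0$ in $y=(y_0,\dots,y_N)$, where $B$ runs over a finite set $\mathcal B$ of integer matrices.

\smallskip
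\emph{The construction.} Introduce nonnegative unknowns $u,v,w,M_1,\dots,M_J$ and unknowns $y_i,Y_i$ ($i\in[N]$) of arbitrary sign. With the abbreviations $y_0:=u$, $Y_0:=M_1$, $M_0:=r$ and $Y:=(Y_0,\dots,Y_N)$, consider the conditions
\begin{gather}
r(u+2v-r)=0,\label{C1}\\
M_j^2\ge ur\quad(1\le j\le J),\qquad M_j^2\ge M_{j-1}M_{j+1}\quad(1\le j<J),\label{C2}\\
uY_i=M_1y_i\quad(i\in[N]),\qquad Y^TBy=0\quad(B\in\mathcal B),\label{C3}\\
wy_1\ge uM_{j_0}.\label{C4}
\end{gather}
Here (\ref{C1}) keeps $u$ nonzero for odd $r$, (\ref{C2}) produces fractional powers of $r$, (\ref{C3}) magnifies any violation of $\Sigma$, and (\ref{C4}) allows a small $w$ only when $y_1$ is large.

Turn each inequality into an equation by adding the squares of four new nonnegative unknowns to its smaller side. Write each unknown of arbitrary sign as a difference of two nonnegative ones. Add one more nonnegative unknown, the \emph{slack}. Let $\alpha=(\alpha_1,\dots,\alpha_n)$ list all the nonnegative unknowns, and substitute $r=\alpha_1+\dots+\alpha_n$. The conditions now read $Q_k(\alpha)=0$, for finitely many quadratic forms $Q_k$ with integer coefficients. Define
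\[
f:=(uw)^\nu+\sum_kQ_k^2,
\]
a polynomial of degree $2\nu=d$. At a grid point $\alpha/r\in\Delta(n,r)$,
\begin{equation}\label{eqvalue}
f(\alpha/r)=\frac{(uw)^\nu}{r^{2\nu}}+\frac1{r^4}\sum_kQ_k(\alpha)^2.
\end{equation}
The polynomial $f$ is nonnegative on $\Delta_n$. It vanishes at the point where $v$ and the slack equal $1/2$ and all other coordinates are $0$. So $\underline f=0$, there is a minimizer in $\Delta(n,2)$, and $\err_r(f)=0$ for even $r$.

\smallskip
\emph{Proof of} (i). Let $r$ be odd and large, and take $z$ from Proposition \ref{propdioph}(i) with $X=r^{\eta/2}$. Set
\begin{gather*}
u=1,\qquad v=(r-1)/2,\qquad M_j=\lceil(j+1)r^{1-j\eta}\rceil,\\
y_i=z_i,\qquad Y_i=M_1z_i,\qquad w=\lceil M_{j_0}/z_1\rceil.
\end{gather*}
Conditions (\ref{C1})--(\ref{C4}) hold for large $r$; for (\ref{C2}) use $j\eta\le1/2$ and $(j+1)^2>j(j+2)$. Lagrange's four-square theorem supplies the auxiliary unknowns. All unknowns other than $v$ and the slack are $O(r^{1-\eta/2})$, so a nonnegative slack makes the total equal to $r$. Since $w=O(r^{b-\delta_0\eta/2})$ and $\nu(2-b)=\omega$, equation (\ref{eqvalue}) gives $\err_r(f)=O(r^{-\omega-\nu\delta_0\eta/2})$.

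\smallskip
\emph{Proof of} (ii). Suppose that $\mathcal D$ is not solvable, but $f(\alpha/r)=o(r^{-\omega})$ along a sequence of grid points with odd $r\to\infty$. All estimates below refer to this sequence. By (\ref{eqvalue}) and $\nu\ge2$,
\[
uw=o(r^b),\qquad Q_k(\alpha)=o(r^{2-\omega/2})=o(r^b).
\]
Thus (\ref{C1})--(\ref{C4}) hold up to additive errors $o(r^b)$, where $b<1$.

By integrality, (\ref{C1}) eventually holds exactly. So $u$ is odd, and $u\ge1$. Then (\ref{C2}) gives $M_j^2\ge r/2$, and consequently $M_{j-1}M_{j+1}\le2M_j^2$. The sequence $\log M_j-\frac12j^2\log2$ ($0\le j\le J$) is therefore concave. Comparing it with the chord between its endpoints gives
\[
M_j=\Omega(r^{1-j\eta});\qquad\text{in particular }\ M_1=\Omega(r^{1-\eta}),\quad M_{j_0}=\Omega(r^b).
\]
Now (\ref{C4}) gives $wy_1=\Omega(ur^b)$. Together with $uw=o(r^b)$, this yields
\begin{equation}\label{eqlarge}
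y_1/u^2\to\infty.
\end{equation}

Since $|Y_i|\le r$, the first part of (\ref{C3}) gives $|y|=O(ur^\eta)$. By (\ref{eqlarge}) it follows that $u=O(r^\eta)$, and hence $|y|=O(r^{2\eta})$. For $B\in\mathcal B$, both parts of (\ref{C3}) now give
\[
M_1\,y^TBy=u\,Y^TBy+(M_1y-uY)^TBy=o(r^{b+2\eta}).
\]
So the integer $y^TBy$ is $o(r^{b+3\eta-1})$, and it is eventually zero. Thus $z_i:=y_i/u$ is a solution of $\Sigma$ in $\frac1u\Z^N$. By (\ref{eqlarge}) we have $z_1/u\to\infty$, which contradicts Proposition \ref{propdioph}(ii).
\end{proof}

The same construction shows that every rational exponent above $2$ occurs. In particular, the number $\delta$ in Theorem \ref{thmsharp} cannot be chosen uniformly, even for quartics.

\begin{corollary}
For every rational $\omega>2$ there is a form $f$ of degree $2\lceil\omega\rceil-2$, with integer coefficients, such that $\err_r(f)=0$ for even $r$ and $\err_r(f)$ has exact order $1/r^\omega$ for large odd $r$.
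\end{corollary}

\begin{proof}
Take for $\Sigma$ the single equation $z_1=1$. It satisfies the conclusion of Proposition \ref{propdioph}(ii), which gives the lower bound. The grid point in the proof of (i), with $z_1=1$, gives the upper bound.
\end{proof}

\section{Concluding remarks}

Theorems \ref{thmasym} and \ref{thmsharp} remain true on any polytope $P$ with integer vertices, such as the hypercube, with the grid $P\cap\frac1r\Z^n$. Only Lemma \ref{lemround} uses the shape of the simplex. The bound $E(r)=O(1)$ persists because the affine hull of every face contains an integer point. For the rounding step, describe $P$ by inequalities with integer coefficients whose normals have length at most $K$, and assume $K\eta\le\lambda\le1/2$. At a grid point each inequality is either tight or has slack at least $1/r$, and the proof goes through. For a form $f$ of degree $d$ one obtains
\[
\min\{f(\alpha):\alpha\in rP\cap\Z^n\}=r^d\min_Pf+\Psi(ra_1,\dots,ra_q)\,r^{d-2}+o(r^{d-2}).
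\]
This is a nonlinear counterpart of Gomory's asymptotic periodicity theorem for integer linear programs \cite{Gom}.

Our constants depend on $f$, so the results do not improve the worst-case running time of the approximation scheme. We have also not bounded the term $o(1)$ in Theorem \ref{thmasym}(i), as we did in part (ii). Finally, for quadratics with integer coefficients, Corollary \ref{corquad} shows that $\err_r(f)=o(1/r^2)$ forces $\err_r(f)=0$ for all large $r$. So in degree $2$ the question in Corollary \ref{corthreshold} is decidable for every $\omega$, while in degree $4$ it is not. We leave the cubic case open.

\appendix

\section{Proof of Proposition \ref{propdioph}}\label{appell}

\subsection*{A normal form}
By naming intermediate results, we rewrite $\mathcal D$ as a system of additions and multiplications in integers $e_0=1,e_1,\dots,e_K$. A multiplication $e_ie_j=e_k$ is equivalent to
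\[
(e_i+e_j)^2+(e_k-e_0)^2=(e_i-e_j)^2+(e_k+e_0)^2.
\]
After naming the four brackets too, we may assume that $\mathcal D$ consists of $e_0=1$ and equations of the types
\[
\text{(A)}\quad e_i+e_j=e_k,\qquad\qquad\text{(B)}\quad e_i^2+e_j^2=e_k^2+e_l^2.
\]

\subsection*{The curve}
Let $\mathcal C\subset\mathbb P^2$ be the elliptic curve $Y^2Z+YZ^2=X^3-XZ^2$. Its group of rational points is infinite cyclic, generated by $P=(0:0:1)$ \cite[curve 37A1]{Cre}. For $m\in\Z$, let $\pi_m\in\Z^3$ be a primitive vector representing $mP$, and let $Z_m$ be the absolute value of its last coordinate. Thus $Z_m=0$ only for $m=0$. The following classical facts hold with a constant $\chi>0$.
\begin{itemize}
\item[(E1)] $\log|\pi_m|^2=\chi m^2+O(1)$. This is the comparison of naive and canonical heights \cite[Theorem VIII.9.3]{Sil}.
\item[(E2)] $\log Z_m^2=(\chi+o(1))m^2$ as $|m|\to\infty$. This follows from (E1) and Siegel's theorem \cite[Example IX.3.3]{Sil}.
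\item[(E3)] $\gcd(Z_m,Z_{m'})=Z_{\gcd(m,m')}$. Indeed, the $m$ for which a given prime power divides $Z_m$ form a subgroup of $\Z$, by the filtration of the formal group \cite[Proposition VII.2.2]{Sil}.
\end{itemize}
The graph of addition on $\mathcal C$ is a closed subvariety of $(\mathbb P^2)^3$ defined over $\Q$. We fix multihomogeneous equations for it with integer coefficients.

\subsection*{The system}
The unknowns are $z_1$ and, for $0\le i\le K$, two triples $\xi_i,\xi_i'$ and a scalar $d_i$. Let $\zeta_i$ be the last coordinate of $\xi_i$, and let $[\xi_i]$ be the corresponding projective point. We impose:
\begin{enumerate}
\item[(P1)] $\xi_i^T\xi_i'=1$ and $[\xi_i]\in\mathcal C$, for all $i$;
\item[(P2)] $\zeta_i=d_i\zeta_0$, for all $i$;
\item[(P3)] $[\xi_i]+[\xi_j]=[\xi_k]$, for each equation of type (A);
\item[(P4)] $|\xi_i|^4|\xi_j|^4\le|\xi_0|^2|\xi_k|^4|\xi_l|^4$ and $|\xi_k|^4|\xi_l|^4\le|\xi_0|^2|\xi_i|^4|\xi_j|^4$, for each equation of type (B);
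\item[(P5)] $z_1^{50}\le|\xi_0|^2$.
\end{enumerate}
Replace each inequality by an equation using four squares, and reduce all degrees to at most $2$ by naming products. The result is $\Sigma$. Every rational solution of $\Sigma$ satisfies (P1)--(P5). Every integer solution of (P1)--(P5) extends to an integer solution of $\Sigma$ whose entries are polynomially bounded in the original ones.

\subsection*{Proof of (i)}
Let $(e_i)$ solve $\mathcal D$ and let $m$ be a large integer. Put $\xi_i:=\pi_{e_im}$ and $z_1:=\lfloor|\pi_m|^{1/25}\rfloor$. Then (P3) and (P5) hold. The Euclidean algorithm gives integer vectors $\xi_i'$ satisfying (P1), polynomially bounded in $|\xi_i|$. By (E3), the $d_i$ in (P2) are integers. By (E1), for each equation of type (B) the ratio $|\xi_i||\xi_j|/(|\xi_k||\xi_l|)$ lies between two positive constants. So (P4) holds for large $m$.

We obtain an integer solution of $\Sigma$ with all entries at most $\exp(C_1m^2)$ in absolute value and with $z_1\ge\exp(c_1m^2)$, where $C_1,c_1>0$ do not depend on $m$. Taking $m=\lfloor(\log X/C_1)^{1/2}\rfloor$ proves (i).

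\subsection*{Proof of (ii)}
Suppose that there is a sequence of integers $u\ge1$ and solutions in $\frac1u\Z^N$ with $z_1/u\to\infty$. We show that $\mathcal D$ is solvable.

By (P1), $\xi_i=\lambda_i\pi_{m_i}$ for an integer $m_i$ and a nonzero rational $\lambda_i$. Since $u\xi_i$ is integral and $\pi_{m_i}$ is primitive, $u\lambda_i$ is an integer. So is $u/\lambda_i=\pi_{m_i}^T(u\xi_i')$. Hence $1/u\le|\lambda_i|\le u$, and (E1) gives
\begin{equation}\label{eqheight}
\big|\log|\xi_i|^2-\chi m_i^2\big|\le2\log u+O(1).
\end{equation}
Put $m:=m_0$ and $R:=\chi m^2$. By (P5) and (\ref{eqheight}),
\[
R-48\log u\ge50\log(z_1/u)-O(1)\to\infty.
\]
Thus $R\to\infty$, and eventually $\log u\le R/48$.

We claim that eventually $m$ divides every $m_i$. By (P2),
\[
u^3Z_{m_i}=|(ud_i)(u\lambda_0)(u/\lambda_i)|\,Z_m,
\]
so $Z_m$ divides $u^3Z_{m_i}$. By (E3), it divides $u^3Z_{m'}$, where $m':=\gcd(m,m_i)\ge1$. If $m$ does not divide $m_i$, then $m'\le|m|/2$, and (E1) gives
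\[
\log Z_m^2\le6\log u+R/4+O(1)\le3R/8+O(1).
\]
For large $R$ this contradicts (E2), and the claim follows.

So the numbers $e_i:=m_i/m$ are integers, with $e_0=1$. By (P3) they satisfy the equations of type (A). For an equation of type (B), condition (P4) says that
\[
\big|\log|\xi_i|^2+\log|\xi_j|^2-\log|\xi_k|^2-\log|\xi_l|^2\big|\le\tfrac12\log|\xi_0|^2.
\]
With (\ref{eqheight}), this gives
\[
R\,|e_i^2+e_j^2-e_k^2-e_l^2|\le R/2+9\log u+O(1)\le 11R/16+O(1).
\]
For large $R$, the integer $e_i^2+e_j^2-e_k^2-e_l^2$ must be zero. Hence $(e_i)$ solves $\mathcal D$. \qed

\end{document}
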